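# Implicit Regularization for Polynomial Iterations: Gradient Descent Follows Stable Population Trajectories with Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Wang, Chi and Chen showed that in three estimation problems, unregularized gradient descent avoids the points at which the empirical loss is badly behaved. Their proofs, and later ones, construct leave-one-out sequences for one class of models at a time. We prove a general theorem for iterations whose update is a polynomial in the iterate and a sum over independent samples. Suppose that the initial point is insensitive to each sample, and that suitable moment bounds hold at fixed points along slightly perturbed complex population trajectories. Then the iterates obey a matrix Bernstein inequality almost as if they were independent of the data. No convexity, contraction or uniform convergence is assumed. The proof uses an exact identity: the vanilla trajectory is an average of trajectories driven by complex Gaussian noise, and these can be analyzed through differential privacy.

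As a consequence, consider any polynomial loss of bounded degree in $d$ parameters, with dimension-free directional moments or under uniform sparse sampling. Suppose that population gradient descent converges at a dimension-free linear rate to a second-order stationary point, from an independent or stable start. Then $d\,\mathrm{polylog}(d)$ samples suffice for vanilla gradient descent with a constant step size to follow it to that point, up to statistical error. If the limit is a nondegenerate minimizer, the iterates converge linearly to an empirical local minimizer that has the classical first-order error. These conclusions fail for general $C^\infty$ losses under the same moment bounds.

## 1 Introduction

### 1.1 Empirical and population gradient descent

Given independent samples $z_1,\dots,z_m$ and a loss $\ell(x;z)$ on $\mathbb R^d$, let
$$f(x)=\frac1m\sum_{j=1}^m\ell(x;z_j),\qquad F(x)=\mathbb E f(x).$$
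Vanilla gradient descent and its population counterpart are
$$x^{t+1}=x^t-\eta\nabla f(x^t),\qquad \bar x^{t+1}=\Phi(\bar x^t):=\bar x^t-\eta\nabla F(\bar x^t).\tag{1}$$
The second recursion is deterministic and often easy to analyze. We ask how many samples are needed for the first to behave like it. Since $d$ parameters are unknown, the natural target is $m\approx d$.

### 1.2 The difficulty of reusing samples

At a fixed point $x$, standard inequalities compare the derivatives of $f$ and $F$. The iterate $x^t$, however, depends on every sample. There are three established ways to deal with this.

- **Uniform convergence** controls all points at once. For losses of polynomial growth or under sparse sampling, it can require far more than $d$ samples.
- **Resampling** uses a fresh batch at each step, and therefore analyzes a different algorithm.
- **Leave-one-out analysis** treats the actual algorithm. With it, [MWCC20] proved that the iterates stay incoherent with the sampling vectors in phase retrieval, matrix completion and blind deconvolution, and called this *implicit regularization*.

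The third method needs a model-specific description of a region where the empirical Hessian is well behaved. The authors of [MWCC20] expected the phenomenon to extend well beyond their examples. This raises the question of whether it has a cause that does not depend on the model.

### 1.3 This paper

We show that polynomial dependence on the parameters is such a cause.

- **A general theorem (Theorem 1).** For polynomial iterations with a stable start, moment bounds at fixed points near the complexified population trajectory imply concentration at the actual iterates. The bounds must hold to an order proportional to the number of steps times the logarithm of the degree.
- **Nearly linear sample size (Theorem 2).** For bounded-degree losses satisfying a pointwise moment condition, dimension-free linear convergence of population gradient descent transfers to vanilla gradient descent with $d\,\mathrm{polylog}(d)$ samples. For example, a cubic two-layer network with Gaussian inputs and orthonormal neurons is learned from a warm start with a sample size nearly linear in its number of weights, at any width up to the input dimension.
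- **Smoothness is not enough (Proposition 2).** For $C^\infty$ losses, the same moment conditions allow failure at any prescribed polynomial sample size, if the tail exponent is chosen large enough.

We do not construct initial points, and Theorem 2 does not cover random starts near saddle points.

### 1.4 Notations

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$, with vectors regarded as one-column matrices. Polynomials on $\mathbb C^d$ involve no complex conjugates, and real polynomials are extended to $\mathbb C^d$ in this way. Let $S=(z_1,\dots,z_m)$. The sample $S^{(j)}$ is obtained by replacing $z_j$ with an independent copy $z_j'$. All functions of the data are assumed measurable.

## 2 Implicit regularization: a case study

Let $\mathrm{He}_3(u)=u^3-3u$, let $a\sim N(0,I_d)$, and consider
$$\ell(x;a)=\tfrac12\big(\mathrm{He}_3(a^\top x)-\mathrm{He}_3(a^\top x^\star)\big)^2,\qquad \|x^\star\|_2=1.$$
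The population loss is well conditioned near $x^\star$. Yet at $x=x^\star+c\,a_1/\|a_1\|_2$, the first sample alone contributes order $d^3/m$ to the gradient. Uniform convergence on a ball thus needs about $d^3$ samples.

Suppose that we add independent Gaussian noise $\sigma g^t$ at each step. A typical sample moves the iterate by about $\sqrt d/m$. Noise slightly larger than this in each coordinate hides the influence of that sample, so the iterate cannot align with it. The noise vector has length about $d/m$, which is harmless once $m\gg d$. This explains why a *noisy* algorithm works.

To return to the vanilla algorithm, take the noise to be complex. The noisy iterate $U^t(g)$ is a polynomial in $g=(g^0,g^1,\dots)$. For any $N$ larger than its degree,
$$x^t=U^t(0)=\frac1N\sum_{l=0}^{N-1}U^t\big(e^{2\pi il/N}g\big).\tag{2}$$
Each $e^{2\pi il/N}g$ has the same law as $g$. Hence a convex constraint that the noisy iterate violates with probability $\delta$ is violated by $x^t$ with probability at most $N\delta$. After logarithmically many steps, $N$ is only polynomially large.

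## 3 Main results

### 3.1 Polynomial iterations

Let $z_1,\dots,z_m$ be independent, not necessarily with the same law. Starting from $x^0=x^0(S)$, consider
$$x^t=\Phi_t(x^{t-1})+\sum_{j=1}^m\xi_{t,j}(x^{t-1};z_j),\qquad 1\le t\le T.\tag{3}$$
Here $\Phi_t$ and $\xi_{t,j}(\cdot\,;z)$ are polynomial maps $\mathbb C^d\to\mathbb C^d$ of degree at most $k$, where $k\ge2$. We assume $\mathbb E\,\xi_{t,j}(w;z_j)=0$ for every fixed $w$. For a polynomial loss, this includes (1), varying step sizes, and momentum methods after stacking two iterates.

**The norm.** Fix an injective linear map $\mathcal A$ from $\mathbb C^d$ to a space of matrices, and put $\|v\|_{\mathcal A}=\|\mathcal Av\|$. The $\ell_2$, $\ell_\infty$, $\ell_{2,\infty}$ and spectral norms all have this form. With $A_i=\mathcal Ae_i$, let
$$\omega^2=\max\Big\{\Big\|\sum_iA_iA_i^{\mathsf H}\Big\|,\Big\|\sum_iA_i^{\mathsf H}A_i\Big\|\Big\}.$$
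In this subsection, every matrix has at most $D$ rows and columns combined.

**Admissible paths.** Fix a compact set $\mathcal X_0$ and a tolerance $\tau>0$. A path $w=(w^0,\dots,w^T)$ in $\mathbb C^d$ is *admissible* if
$$\min_{x\in\mathcal X_0}\|w^0-x\|_{\mathcal A}\le\tau,\qquad \|w^t-\Phi_t(w^{t-1})\|_{\mathcal A}\le\tau\quad(1\le t\le T).$$
The set $\mathcal W$ of admissible paths is deterministic. It consists of population trajectories with small complex errors.

**Bernstein size.** Fix $q\ge2$ and $0<\varepsilon\le1$. For centered random matrices $Y=(Y_j(z_j))_{j\le m}$, define
$$V=\max\Big\{\Big\|\sum_j\mathbb EY_jY_j^{\mathsf H}\Big\|,\Big\|\sum_j\mathbb EY_j^{\mathsf H}Y_j\Big\|\Big\},\qquad R=\max_j\|Y_j\|_{L^q},$$
$$M=\sup_{\|u\|_2=\|v\|_2=1}\sum_j\mathbb E|u^{\mathsf H}Y_jv|,\qquad b(Y)=\sqrt{qV}+qR+\varepsilon M.$$
The functional $b$ is a seminorm. Its first two terms are the usual matrix Bernstein bound, and the third is the cost of reusing the data.

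**Theorem 1.** *Suppose that the following hold for some $\Delta>0$.*

1. *For each $j$, with probability at least $1-e^{-q}$, we have $x^0(S)\in\mathcal X_0$ and $\|x^0(S)-x^0(S^{(j)})\|_2\le\Delta$.*
2. *For all $w\in\mathcal W$, $t$ and $j$, we have $\|\xi_{t,j}(w^{t-1};z_j)\|_{L^q}\le\Delta$.*
3. *For all $w\in\mathcal W$ and $t$,*
$$\tau\ge64\Big[b\Big(\big(\mathcal A\xi_{t,j}(w^{t-1};z_j)\big)_{j\le m}\Big)+\frac{\omega\Delta q\sqrt T}{\varepsilon}\Big].$$

*Put $p_K=100Kk^TT(m+D)e^{-q}$ for integers $K\ge1$. Then the path $x=(x^0,\dots,x^T)$ of (3) has the following properties.*

**(a) Trajectory.** *With probability at least $1-p_1$, we have $x\in\mathcal W$.*

**(b) Concentration.** *Let $Y_j(w;z)$ be matrix-valued polynomials of degree at most $K$ in the path $w$, with $\mathbb EY_j(w;z_j)=0$ for each fixed $w$. With probability at least $1-p_K$,*
$$\Big\|\sum_jY_j(x;z_j)\Big\|\le14\sup_{w\in\mathcal W}b\big(Y(w)\big).$$

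**(c) Incoherence.** *Let $\psi(w;z)$ be a matrix-valued polynomial of degree at most $K$ in $w$. For each $j$, with probability at least $1-p_K$,*
$$\|\psi(x;z_j)\|\le e\sup_{w\in\mathcal W}\|\psi(w;z_j)\|_{L^q}.$$

Hypotheses 2 and 3 involve only points that are independent of the data, as in an analysis with resampling. By part (a), any convergence proof for the population iteration that tolerates errors of size $\tau$ then applies to (3).

Part (c) is a general form of implicit regularization. For example, suppose that $a_j$ is a sub-Gaussian vector contained in $z_j$, that admissible paths are bounded, and that $q\asymp\log m$ is large enough. Then (c) gives $\max_j|a_j^\top x^t|\lesssim\sqrt{\log m}$, the order obtained in [MWCC20] for phase retrieval.

### 3.2 Polynomial losses

Now let the samples be i.i.d. Let $\ell(\cdot\,;z)$ be a real polynomial of degree at most $k$ with integrable coefficients. Fix $B\ge1$, $\alpha\ge0$, $\rho\in(0,1)$ and a step size $\eta\in[1/B,1]$. From now on, $c,C,C_1,C_2$ are positive constants depending only on $(k,\alpha,B,\rho)$.

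**Condition 1 (design).** One of the following holds.

- *Dense design.* There is $x^\circ\in\mathbb R^d$ such that for all real $x$ with $\|x-x^\circ\|_2\le1$, all real unit vectors $u,v$, and all $p\ge2$,
$$\|u^\top\nabla\ell(x;z)\|_{L^p}+\|u^\top\nabla^2\ell(x;z)v\|_{L^p}\le Bp^\alpha.$$
In this case set $\mathcal Av=v$.
- *Sparse design.* We have $d=nr$, $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^r$, and
$$\ell(x;z)=h(\sqrt n\,x_{i_1},\dots,\sqrt n\,x_{i_\nu};z),\qquad r,\nu\le B.$$
The sample $z$ contains independent uniform indices $i_1,\dots,i_\nu\in\{1,\dots,n\}$. Given these indices, each coefficient of the polynomial $h(\cdot\,;z)$, of degree at most $k$, has $L^p$ norm at most $Bp^\alpha$ for all $p\ge2$. Set $x^\circ=0$ and $\mathcal Av=\sqrt n\,\mathrm{blockdiag}(v_1,\dots,v_n)$, so that $\|v\|_{\mathcal A}=\sqrt n\max_i\|v_i\|_2$.

In both designs, $\omega=\sqrt d$ and $\|v\|_2\le\|v\|_{\mathcal A}\le\sqrt d\|v\|_2$.

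Suppose that $z$ is Gaussian, of any dimension, and that $\ell$ also has bounded degree in $z$. Then the dense condition follows from its case $p=2$. This is because a Gaussian polynomial $P$ of degree $l$ satisfies $\|P\|_{L^p}\le(p-1)^{l/2}\|P\|_{L^2}$ [Jan97, Theorem 5.10].

**Condition 2 (population convergence).** The set $\mathcal X_0\subset\{x\in\mathbb R^d:\|x-x^\circ\|_{\mathcal A}\le B\}$ is compact. From every $\bar x^0\in\mathcal X_0$, the population iterates converge to some $\bar x^\infty$, with
$$\|\bar x^t-\bar x^\infty\|_{\mathcal A}\le B\rho^t,\qquad 0\preceq\eta\nabla^2F(\bar x^\infty)\preceq I.$$

**Condition 3 (initialization).** For each $j$, with probability at least $1-m^{-C_1}$,
$$x^0(S)\in\mathcal X_0\quad\text{and}\quad\|x^0(S)-x^0(S^{(j)})\|_2\le B\,\frac{\sqrt d\,\log^{\alpha+1/2}m}{m}.$$
Any point of $\mathcal X_0$ chosen independently of $S$ qualifies, by conditioning on it.

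**Theorem 2.** *There are constants $C,C_1,C_2$ with the following property. Assume Conditions 1–3, $m\ge3$, and*
$$m\ge Cd\log^{\alpha+8}m.$$
*Put $\varepsilon=\sqrt{d\log^{\alpha+2}(m)/m}$, $T=\lceil C_2\log m\rceil$ and $\rho_1=(1+\rho)/2$. Let $\bar x^0=x^0$. Then the following hold with probability at least $1-m^{-10}$.*

**(a) Tracking.** *For all $t\le T$,*
$$\|x^t-\bar x^t\|_{\mathcal A}\le C\varepsilon\log^2m,\qquad \|\nabla^2f(x^t)-\nabla^2F(x^t)\|\le C\varepsilon.$$
*Moreover, $\|x^T-\bar x^\infty\|_{\mathcal A}\le C\varepsilon\log^2m$.*

**(b) Noiseless problems, possibly with symmetries.** *Suppose that every real $x$ within $\|\cdot\|_{\mathcal A}$-distance $1/B$ of a limit in Condition 2 satisfies*
$$\|\nabla F(\Phi(x))\|_2\le\rho\|\nabla F(x)\|_2,\tag{4}$$
*and that $\nabla\ell(x;z)=0$ almost surely whenever such an $x$ is stationary for $F$. Then $x^t$ converges to an exact stationary point $\hat x$ of $F$. It satisfies $\|\hat x-\bar x^\infty\|_{\mathcal A}\le C\varepsilon\log^2m$, and $\|x^t-\hat x\|_2\le C\rho_1^t$ for all $t\ge0$.*

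**(c) Nondegenerate problems, possibly with noise.** *Suppose that all limits in Condition 2 equal $x^\star$, and that $H=\nabla^2F(x^\star)$ satisfies $\eta H\succeq(1-\rho)I$. Then $x^t$ converges to a strict local minimizer $\hat x$ of $f$, with $\|x^t-\hat x\|_2\le C\rho_1^t$ for all $t\ge0$, and*
$$\big\|\hat x-x^\star+H^{-1}\nabla f(x^\star)\big\|_2\le C\varepsilon\log^2m\;\big\|H^{-1}\nabla f(x^\star)\big\|_2.$$

The factor $\varepsilon\log^2m$ is at most $1/\log m$. Thus in (c), the estimation error agrees with the classical linear term up to a vanishing relative error. The estimator also equals $x^\star$ whenever $\nabla f(x^\star)=0$.

Condition 2 does not require convexity along the trajectory. For warm starts it can be checked locally.

**Proposition 1.** *Assume Condition 1. Let $\nabla F(x^\star)=0$ and $\|x^\star-x^\circ\|_{\mathcal A}\le B$. Suppose that one of the following holds.*

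1. *$(1-\rho)I\preceq\eta\nabla^2F(x^\star)\preceq I$.*
2. *On the real ball $\|x-x^\star\|_{\mathcal A}\le1/B$, inequality (4) holds, and $0\preceq\eta\nabla^2F\preceq I$ at every stationary point. In the sparse design, the diagonal $r\times r$ blocks of $\eta\nabla^2F(x^\star)$ are also $\succeq(1-\rho)I$.*

*Then Condition 2 holds for $\mathcal X_0=\{x:\|x-x^\star\|_{\mathcal A}\le c\}$, with larger constants $B$ and $\rho<1$. All limits equal $x^\star$ in case 1. In case 2 they lie within $1/(2B)$ of $x^\star$, for the original $B$.*

Appendix C.3 checks case 2 for fixed-rank matrix completion, as a familiar illustration.

### 3.3 A wide two-layer network

**Corollary 1.** *Let $1\le r\le n$, and let $W^\star\in\mathbb R^{r\times n}$ have orthonormal rows. Define*
$$\varphi(W;a)=\sum_{i=1}^r\mathrm{He}_3(w_i^\top a).$$
*Observe $a_j\sim N(0,I_n)$ and $y_j=\varphi(W^\star;a_j)$ plus independent centered Gaussian noise of variance at most one. Run (1) on $\frac12(\varphi(W;a)-y)^2$ with $\eta=1/90$, from a data-independent $W^0$ with $\|W^0-W^\star\|_{\mathrm F}\le c$.*

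*If $m\ge3$ and $m\ge Cnr\log^{11}m$, then the conclusions of Theorem 2(a) and (c) hold with probability at least $1-m^{-10}$, with absolute constants. Without noise, $W^t$ converges linearly to $W^\star$.*

The sample size is optimal up to logarithmic factors in both $n$ and $r$. With fewer than $nr$ noiseless samples, $W^\star$ is almost surely not an isolated solution of the equations.

### 3.4 Smoothness is not enough

**Proposition 2.** *For each $\alpha>2$ there is $B$ with the following property. For all $d\ge2$ and $2\le m\le d^{\alpha/2}$, there are a sample distribution and a $C^\infty$ loss that satisfy the dense moment bound of Condition 1 and have $F(x)=\frac12\|x\|_2^2$. With probability at least $1/e$, gradient descent with $\eta=1$, started at the minimizer $x^0=0$, alternates forever between two points at distance one.*

## 4 Related work

The starting point is [MWCC20]. Its leave-one-out method was developed further for random initialization [CCFM19] and tensor completion [CLPC22]. See [LMSZ26] for third-order tensor refinement with nearly linear sample size.

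The closest general result is due to Han [Han25], who proves long-time tracking and incoherence for generalized single-index models with independent sub-Gaussian design entries. That work permits nonpolynomial links and treats random initialization. Theorem 1 instead requires polynomial updates, but assumes no index structure and no independence within a sample.

Mei, Bai and Montanari [MBM18] obtain uniform convergence at nearly linear sample size under sub-Gaussian gradients and sub-exponential Hessians. These assumptions exclude the example of Section 2. Analyses with resampling include [JNS13, BWY17, CPT23]. For two-layer networks, [ZSJ+17] proves local convergence with fresh samples at each step and polynomial dependence on the width.

Several ingredients of our proof are established ideas:

- Differential privacy prevents overfitting under adaptive reuse [DFH+15, BNS+16].
- Lemma 1 is the standard analysis of the Gaussian mechanism [DR14], applied to clipped noisy gradient descent as in [ACG+16].
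- Lemma 2 adapts the conditional-law arguments of [RRST16, JLN+20] to unbounded matrices.
- Auxiliary Gaussian perturbations of nonprivate algorithms appear in [NDHR21], and structurally restricted adaptive analysts in [ZH19].
- Recovering one value of a polynomial from values at random points is the idea of random self-reducibility [BF90].

To our knowledge, the new step is to combine complex noise with identity (2), so that guarantees for a private iteration pass to the noiseless, unclipped one.

## 5 Analysis for polynomial iterations

This section proves Theorem 1. We may assume $me^{-q}\le1$, since otherwise the claims are empty.

### 5.1 Step 1: noisy and clipped sequences

Let $g^0,\dots,g^T\in\mathbb C^d$ be independent of the data, with i.i.d. standard normal real and imaginary parts. Set $\sigma=16\Delta\sqrt{qT}/\varepsilon$. The *noisy sequence* is
$$U^0=x^0+\sigma g^0,\qquad U^t=\Phi_t(U^{t-1})+\sum_j\xi_{t,j}(U^{t-1};z_j)+\sigma g^t.$$
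The *clipped sequence* $W$ is defined in the same way, with each $\xi_{t,j}$ replaced by $\xi_{t,j}\mathbf 1\{\|\xi_{t,j}\|_2\le e\Delta\}$. Both sequences are used only in the proof.

**Lemma 1.** *Let $W$ be generated from $S$. For each $j$ and each measurable set $E$,*
$$\mathbb P\{(W,S)\in E\}\le e^\varepsilon\,\mathbb P\{(W,S^{(j)})\in E\}+2e^{-q}.$$
*The same inequality holds with the two probabilities exchanged.*

### 5.2 Step 2: concentration along the clipped sequence

**Lemma 2.** *Let $\mathcal K$ be a measurable set of paths.*

1. *If $\|\psi(w;z_j)\|_{L^q}\le\beta$ for all $w\in\mathcal K$, then*
$$\mathbb P\{W\in\mathcal K,\ \|\psi(W;z_j)\|>e\beta\}\le5e^{-q}.$$
2. *If $\mathbb EY_j(w;z_j)=0$ and $b(Y(w))\le\beta$ for all $w\in\mathcal K$, then*
$$\mathbb P\Big\{W\in\mathcal K,\ \Big\|\sum_jY_j(W;z_j)\Big\|>14\beta\Big\}\le(D+9m)e^{-q}.$$

Lemmas 1 and 2 are proved in Appendix A.

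### 5.3 Step 3: clipping is inactive

The matrix Gaussian series inequality [Tro15, Theorem 4.1.1] bounds the tail at level $s$ by $De^{-s^2/(2v)}$, where $v$ is the matrix variance. For $\mathcal Ag^t$ we have $v=2\omega^2$. By hypothesis 3, with probability at least $1-De^{-q}$,
$$\sigma\|g^t\|_{\mathcal A}\le2\sigma\omega\sqrt q\le\tau/2.$$
Thus $W^0$ is admissible except with probability $(D+1)e^{-q}$.

For $t\ge1$, let $\mathcal K_t$ be the set of paths whose entries up to time $t-1$ are admissible. Any such initial segment extends to a member of $\mathcal W$ by exact population steps. Hence hypotheses 2 and 3 apply on $\mathcal K_t$.

Apply Lemma 2 and the noise bound. Outside an event of probability $(14m+2D)e^{-q}$, the event $W\in\mathcal K_t$ implies that nothing is clipped at time $t$, and that
$$\|W^t-\Phi_t(W^{t-1})\|_{\mathcal A}\le\tfrac{14}{64}\tau+\tfrac12\tau\le\tau.$$
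Summing over the first time of failure gives
$$\mathbb P\{U=W\in\mathcal W\}\ge1-28T(m+D)e^{-q}.\tag{5}$$
Use Lemma 2 once more, with $\mathcal K=\mathcal W$. The inequality in Theorem 1(b), or in (c), then holds with $U$ in place of $x$, except with probability $37T(m+D)e^{-q}$.

### 5.4 Step 4: removing the noise

**Lemma 3.** *Let $P(w;S)$ be a polynomial in the path $w$ with values in a complex normed space. Suppose that $P(U;S)$ has degree less than $N$ in $g$. Then for every $\beta$,*
$$\mathbb P\{\|P(x;S)\|>\beta\}\le N\,\mathbb P\{\|P(U;S)\|>\beta\}.$$

*Proof.* Write $U=U(S,g)$. For fixed $S$ and $g$, the function $Q(s)=P(U(S,sg);S)$ is a polynomial of degree less than $N$, and $Q(0)=P(x;S)$. The average of $Q$ over the $N$th roots of unity equals $Q(0)$. Thus $\|Q(0)\|>\beta$ forces $\|Q(\zeta)\|>\beta$ at some root $\zeta$. Since $(S,\zeta g)$ has the law of $(S,g)$, a union bound finishes the proof. ∎

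By induction, $U^t$ has degree at most $k^t$ in $g$. Parts (b) and (c) follow from Step 3 and Lemma 3 with $N=Kk^T+1$.

For (a), take $P(w)=(w^t-\Phi_t(w^{t-1}))_{1\le t\le T}$, with the maximum of the $\mathcal A$-norms. Then $P(U)$ has degree at most $k^T$ in $g$. Combine (5), Lemma 3 and hypothesis 1. This proves Theorem 1. ∎

## 6 Analysis for polynomial losses

This section proves Theorem 2. Let
$$\mathcal B=\{w\in\mathbb C^d:\|w-x^\circ\|_{\mathcal A}\le3B+2\}.$$
All trajectories and limits in Condition 2 lie within distance $3B$ of $x^\circ$.

### 6.1 Step 1: fixed points and population paths

**Lemma 4.** *Assume Condition 1. For $w\in\mathcal B$ and $p\ge2$, we have $\|\nabla\ell(w;z)\|_{L^p}\le Cp^\alpha\sqrt d$. Both $Y=\mathcal A\nabla\ell(w;z)$ and $Y=\nabla^2\ell(w;z)$ satisfy*
$$\|Y\|_{L^p}\le Cp^\alpha d,\qquad\|\mathbb EYY^{\mathsf H}\|+\|\mathbb EY^{\mathsf H}Y\|\le Cd,\qquad\sup_{\|u\|_2=\|v\|_2=1}\mathbb E|u^{\mathsf H}Yv|\le C.$$
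*On $\mathcal B$, the Hessian $\nabla^2F$ is bounded by $C$ and is $C$-Lipschitz with respect to $\|\cdot\|_{\mathcal A}$. This holds in the operator norms induced by both $\|\cdot\|_2$ and $\|\cdot\|_{\mathcal A}$.*

*Finally, let $x\in\mathcal B$ be real and $\lambda\in[0,1]$. In the sparse design, suppose that the diagonal blocks of $\eta\nabla^2F(x)$ lie between $\lambda I$ and $I$. Then, in either design,*
$$\|(I-\eta\nabla^2F(x))v\|_{\mathcal A}\le(1-\lambda)\|v\|_{\mathcal A}+C\|v\|_2.\tag{6}$$

**Lemma 5.** *Assume Conditions 1 and 2, and let $\tau\le c/T^3$. Suppose that $\|w^0-\bar x^0\|_{\mathcal A}\le\tau$ with $\bar x^0\in\mathcal X_0$, and that $\|w^t-\Phi(w^{t-1})\|_{\mathcal A}\le\tau$ for $1\le t\le2T$. Then*
$$\|w^t-\bar x^t\|_{\mathcal A}\le CT^2\tau\le1\qquad(t\le2T).$$

These lemmas are proved in Appendix B.

### 6.2 Step 2: applying Theorem 1

Set $\Gamma=m^{2k+14}$ and $\varrho=1/(m\Gamma)$. Choose $C_2$ so that $\rho_1^T\le\varrho/m$. Let $q=C_1\log m$, with $C_1$ fixed below. Apply Theorem 1 with
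$$\Phi_t=\Phi,\qquad\xi_{t,j}=-\frac\eta m\big(\nabla\ell(\cdot\,;z_j)-\nabla F\big),\qquad D=2d,$$
$$\Delta=C\frac{\sqrt d\log^{\alpha+1/2}m}{m},\qquad\tau=C'\varepsilon.$$
Once $C'$ is fixed, the sample size assumption makes $\varepsilon\log^3m$ as small a constant as we wish. In particular $\tau\le c/T^3$, so Lemma 5 puts every admissible path in $\mathcal B$.

Hypothesis 1 is Condition 3, and hypothesis 2 follows from Lemma 4. For either matrix $Y$ in that lemma, the family $((Y(z_j)-\mathbb EY)/m)_j$ has Bernstein size at most
$$C\Big(\sqrt{qd/m}+q^{1+\alpha}d/m+\varepsilon\Big)\le C\varepsilon.\tag{7}$$
Also
$$\frac{\omega\Delta q\sqrt T}{\varepsilon}\le\frac{Cd\log^{\alpha+2}m}{m\varepsilon}=C\varepsilon.$$
The constants in these two bounds do not depend on $C'$. Hypothesis 3 therefore holds for large $C'$.

Define the averaged Hessian
$$H_f(u,v)=\int_0^1\nabla^2f(u+s(v-u))\,ds,$$
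and define $H_F$ in the same way. Let $\Phi^T$ be the $T$-fold iterate of $\Phi$. We apply Theorem 1(b) to $H_f-H_F$ at the pairs
$$(x^t,x^t),\quad(x^t,\Phi^T(x^t))\quad(t\le T),\qquad(x^t,x^{t+1})\quad(t<T),\tag{8}$$
and, for part (c), at $(x^\star,x^T)$.

Each test is a polynomial of degree at most $k^{T+1}$ in the path. For an admissible path, both endpoints lie in $\mathcal B$ by Lemma 5, because exact population steps preserve admissibility. Since $b$ is a seminorm, (7) also bounds the averaged Hessians.

There are $O(T)$ tests, and $k^T$ is polynomial in $m$. So for large $C_1$, with probability at least $1-m^{-11}$, the path $x$ is admissible, $x^0\in\mathcal X_0$, and
$$\|H_f(u,v)-H_F(u,v)\|\le C\varepsilon\quad\text{at all these pairs.}\tag{9}$$
Lemma 5 and (9) prove part (a).

### 6.3 Step 3: a small ball around the last iterate

Expand the entries of $\nabla^2\ell$ in powers of $x-x^\circ$. There are at most $d^2(d+1)^k$ coefficients, and each has $L^1$ norm at most $Cd^k$. In the dense design this follows by interpolation on coordinate subspaces of dimension at most $k$. In the sparse design it follows from the formula for $\ell$.

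By Markov's inequality, with probability at least $1-m^{-11}$, the matrix $\nabla^2(f-F)$ is bounded by $\Gamma$ and is $\Gamma$-Lipschitz, with respect to $\|\cdot\|_2$, on the real part of $\mathcal B$. We work on this event as well.

Let $\mathcal D$ be the real Euclidean ball of radius $\varrho$ around $x^T$. Its $\mathcal A$-radius is at most $1/m$. By (9),
$$\sup_{x\in\mathcal D}\|\nabla^2f(x)-\nabla^2F(x)\|\le C\varepsilon+\Gamma\varrho\le C\varepsilon.\tag{10}$$

### 6.4 Step 4: exact convergence in the noiseless case

Write $G(x)=\|\nabla F(x)\|_2$ and $E=\nabla f-\nabla F$. Almost surely, $E$ vanishes at all the stationary points specified in (b). To see this, apply the hypothesis to a countable dense subset of them and use continuity.

Choose a constant $t_0$ with $B\rho^{t_0}\le1/(4B)$, and let $t_0\le t\le T$. By Lemma 5, the points $\Phi^s(x^t)$ with $s\le T$ are within $\mathcal A$-distance $1/(2B)$ of $\bar x^\infty$. Inequality (4) gives
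$$G(\Phi^s(x^t))\le\rho^sG(x^t)\le C\rho^s.$$
The later population steps have total $\mathcal A$-length at most $C\sqrt d\rho^T\le1/(2B)$. By induction, (4) therefore applies for all $s$. The orbit converges to a stationary point $\pi$ with $E(\pi)=0$.

Put $y=\Phi^T(x^t)$. Summing the step lengths gives
$$\|x^t-y\|_2\le CG(x^t),\qquad\|y-\pi\|_2\le C\rho^TG(x^t).$$
Use (9) between $x^t$ and $y$, and the bound $\Gamma$ between $y$ and $\pi$. This yields
$$\|E(x^t)\|_2\le C(\varepsilon+\Gamma\rho^T)G(x^t)\le C\varepsilon G(x^t).\tag{11}$$
Since $x^{t+1}=\Phi(x^t)-\eta E(x^t)$, we obtain
$$G(x^{t+1})\le(\rho+C\varepsilon)G(x^t)\le\rho_1G(x^t),\qquad\|x^{t+1}-x^t\|_2\le2G(x^t).\tag{12}$$
In particular, $G(x^T)\le C\rho_1^T\le C\varrho/m$.

Now let $t\ge T$, and suppose that (12) holds at all times from $t_0$ to $t-1$. Then $x^t$ and its whole population orbit lie within Euclidean distance $C\varrho/m<\varrho/2$ of $x^T$. The orbit converges to a stationary point $\pi\in\mathcal D$ with $\|x^t-\pi\|_2\le CG(x^t)$. Hence (10) gives (11) again, and (12) follows at time $t$.

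Thus (12) holds for all $t\ge t_0$. Summing the steps gives a limit $\hat x\in\mathcal D$ with $G(\hat x)=0$ and $\|x^t-\hat x\|_2\le C\rho_1^t$. The first $t_0$ iterates are covered by enlarging $C$. This proves (b).

### 6.5 Step 5: the nondegenerate case

Here $\|I-\eta H\|\le\rho$, and
$$\nabla f(x^{t+1})=\big(I-\eta H_f(x^t,x^{t+1})\big)\nabla f(x^t).$$
For a large constant $t_0$ and $t_0\le t<T$, part (a), Lemma 4 and (9) give
$$\|H_f(x^t,x^{t+1})-H\|\le C(\rho^t+\varepsilon\log^2m)\le(1-\rho)/2.$$
So $\|\nabla f(x^t)\|_2$ contracts by the factor $\rho_1$. It starts from $\|\nabla f(x^{t_0})\|_2=\|x^{t_0+1}-x^{t_0}\|_2/\eta\le C$, and hence $\|\nabla f(x^T)\|_2\le C\varrho/m$.

By (10), we have $\|\nabla^2f-H\|\le C\varepsilon\log^2m\le(1-\rho)/2$ on $\mathcal D$. The contraction continues while the iterates remain in $\mathcal D$. Their total movement after time $T$ is then at most $C\varrho/m$, so they never leave it. They converge at the stated rate to a stationary point $\hat x\in\mathcal D$ of $f$, with $\nabla^2f(\hat x)\succ0$.

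Finally, put $\hat H=H_f(x^\star,\hat x)$. Comparing with the pair $(x^\star,x^T)$, and using (9) and Step 3, gives $\|\hat H-H\|\le C\varepsilon\log^2m$. Since $0=\nabla f(x^\star)+\hat H(\hat x-x^\star)$,
$$\hat x-x^\star+H^{-1}\nabla f(x^\star)=\hat H^{-1}(\hat H-H)H^{-1}\nabla f(x^\star).$$
As $\|\hat H^{-1}\|\le C$, this proves (c). ∎

## 7 Discussion

For polynomial updates, the ability to tolerate a small amount of complex noise can replace independence between the iterates and the data. Several questions remain.

- **Random initialization.** Escaping from a saddle point can amplify errors by a power of $d$. Theorem 2 does not allow this, and its constants may depend exponentially on $B$ and $1/(1-\rho)$.
- **Logarithmic factors.** The exponents here are not optimized. They do not improve the model-specific bounds of [MWCC20], whose spectral initializers we have not re-analyzed.
- **Analytic losses.** The degree enters Theorem 1 only through $q\gtrsim T\log k$. This suggests an extension by polynomial approximation. Proposition 2 shows that some assumption beyond smoothness is needed.
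- **Dependent samples.** The proof uses a sum over independent samples. Designs in which all measurements share the same randomness need a further idea.

## A Proofs for polynomial iterations

### A.1 Proof of Lemma 1

Identify $\mathbb C^d$ with $\mathbb R^{2d}$. Given $S$ and the past, $W^t$ is Gaussian with covariance $\sigma^2I$ and some mean $\mu_t(S)$. Thus $W$ has a positive, bounded conditional density $p(w\mid S)$.

Let $v_t=(\mu_t(S)-\mu_t(S^{(j)}))/\sigma$, where both means are evaluated along the same path $W$. Then
$$\Lambda:=\log\frac{p(W\mid S)}{p(W\mid S^{(j)})}=\sum_{t=0}^T\Big(\langle g^t,v_t\rangle+\tfrac12\|v_t\|_2^2\Big).$$
Clipping ensures $\|v_t\|_2\le2e\Delta/\sigma$ for $t\ge1$. The same bound holds for $t=0$ outside an event of probability $e^{-q}$ that depends only on $(S,z_j')$. Outside this event,
$$\sum_t\|v_t\|_2^2\le\frac{8e^2T\Delta^2}{\sigma^2}\le\frac{\varepsilon^2}{4q}.$$

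Given $(S,z_j')$, the vectors $v_t$ are predictable. Hence $\sum_t\langle g^t,v_t\rangle$ is sub-Gaussian with variance proxy $\varepsilon^2/(4q)$. It exceeds $\varepsilon/\sqrt2$ with probability at most $e^{-q}$. Since $1/\sqrt2+1/8<1$, we conclude that $\mathbb P\{\Lambda>\varepsilon\}\le2e^{-q}$.

The law of $(W,S,z_j')$ has density $e^\Lambda$ with respect to the law of $(W,S^{(j)},z_j)$. Splitting according to whether $\Lambda\le\varepsilon$ proves the first inequality, for all events on these triples. Exchanging the coordinates $z_j$ and $z_j'$ exchanges the two laws, which proves the second. ∎

### A.2 Proof of Lemma 2

Since $z_j'$ is independent of $W$, Markov's inequality and Lemma 1 bound the probability in part 1 by $(e^\varepsilon+2)e^{-q}\le5e^{-q}$.

For part 2, let $V,R,M$ be the parameters of $Y(w)$, regarded as functions of $w$. Put $\widehat Y_j=Y_j\mathbf 1\{\|Y_j\|\le eR\}$. The argument for part 1 gives
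$$\mathbb P\{W\in\mathcal K,\ \widehat Y_j\ne Y_j\text{ for some }j\}\le5me^{-q}.\tag{13}$$

**Conditional laws.** Let $P_j$ be the law of $z_j$. Given $(W,z_1,\dots,z_{j-1})$, the sample $z_j$ has density
$$L_j(z)=\frac{p(W\mid z_1,\dots,z_{j-1},z)}{p(W\mid z_1,\dots,z_{j-1})}$$
with respect to $P_j$. Let $\bar L_j$ be the projection of $L_j$ onto $[e^{-\varepsilon},e^\varepsilon]$, and let $\gamma_j=\int|L_j-\bar L_j|\,dP_j$.

The function $L_j$ is also the density of the law of $(W,z_{<j},z_j)$ with respect to that of $(W,z_{<j},z_j')$. Apply the two inequalities of Lemma 1 to the sets $\{L_j>e^\varepsilon\}$ and $\{L_j<e^{-\varepsilon}\}$, respectively. This gives $\mathbb E\gamma_j\le4e^{-q}$, and hence
$$\mathbb P\Big\{\sum_j\gamma_j>1\Big\}\le4me^{-q}.\tag{14}$$

**Conditional means.** Condition on $W=w\in\mathcal K$, and reveal $z_1,\dots,z_m$ in order. Since $\int Y_j\,dP_j=0$, the conditional mean of $\widehat Y_j$ is
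$$\mu_j=\int(\widehat Y_j-Y_j)\,dP_j+\int\widehat Y_j(\bar L_j-1)\,dP_j+\int\widehat Y_j(L_j-\bar L_j)\,dP_j.$$
We bound the three terms separately.

- The first has norm at most $R^q/(eR)^{q-1}=Re^{1-q}$. Its sum over $j$ has norm at most $eR$.
- Testing against unit vectors and using $|\bar L_j-1|\le2\varepsilon$, the sum of the second terms has norm at most $2\varepsilon M$.
- The third has norm at most $eR\gamma_j$.

Thus, when $\sum_j\gamma_j\le1$,
$$\Big\|\sum_j\mu_j\Big\|\le2\varepsilon M+2eR.$$

**Fluctuations.** On the same event,
$$\sum_j\int\widehat Y_j\widehat Y_j^{\mathsf H}L_j\,dP_j\preceq(e^\varepsilon V+e^2R^2)I\preceq(3V+8R^2)I.$$
The same bound holds with the factors reversed. These sums dominate the two predictable variations of the martingale $\sum_j(\widehat Y_j-\mu_j)$, whose increments have norm at most $2eR$.

We use the matrix Freedman inequality [Tro11, Corollary 1.3]. For increments bounded by $a$, it says that the norm exceeds $\sqrt{2qv}+2aq/3$, while both predictable variations have norm at most $v$, with probability at most $De^{-q}$. Outside this event and the events in (13) and (14),
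$$\Big\|\sum_jY_j\Big\|\le2\varepsilon M+2eR+\sqrt{2q(3V+8R^2)}+\tfrac{4e}3qR\le14\,b(Y(w)).$$
Integrating over $w$ completes the proof. ∎

## B Proofs for polynomial losses

### B.1 Proof of Lemma 4

We prove the moment bounds on a complex ball of any fixed radius around $x^\circ$.

**Dense design.** Write $w-x^\circ=a+ia'$ with $a,a'$ real. A directional derivative of $\ell$ at $x^\circ+sa+s'a'$ is a polynomial of degree at most $k$ in each of $s$ and $s'$. Interpolate on a fixed small real grid. The value at $(s,s')=(1,i)$ is then a linear combination, with bounded coefficients, of values at real points of the unit ball.

The directional bounds therefore hold at $w$, with a larger constant. They extend to complex $u,v$ by separating real and imaginary parts. Minkowski's inequality gives
$$\|\nabla\ell\|_{L^p}\le Cp^\alpha\sqrt d,\qquad\big\|\,\|\nabla^2\ell\|_{\mathrm F}\big\|_{L^p}\le Cp^\alpha d.$$
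Also $u^{\mathsf H}\mathbb E[YY^{\mathsf H}]u=\sum_i\mathbb E|u^{\mathsf H}Ye_i|^2\le Cd$ for unit $u$, and likewise for $Y^{\mathsf H}Y$.

**Sparse design.** The arguments of $h$ are bounded. Given the indices, its first and second derivatives therefore have $L^p$ norm at most $Cp^\alpha$. This gives the bound on $\nabla\ell$.

Each of the two matrices is a sum of at most $\nu^2$ terms. A typical term $Y$ has a single nonzero block, in position $(i_a,i_b)$. This block has norm at most $n\Theta$, where $\Theta$ has conditional $L^p$ norm at most $Cp^\alpha$. For unit $u,v$ partitioned into blocks,
$$|u^{\mathsf H}Yv|\le n\Theta\|u_{i_a}\|_2\|v_{i_b}\|_2,\qquad\|Y^{\mathsf H}u\|_2\le n\Theta\|u_{i_a}\|_2,\qquad\|Yv\|_2\le n\Theta\|v_{i_b}\|_2.$$
Since $\mathbb E\|u_{i_a}\|_2^2=\mathbb E\|v_{i_b}\|_2^2=1/n$, the three asserted bounds follow.

For $i\ne l$, we have $\mathbb P\{i_a=i,\ i_b=l\}\le n^{-2}$. So the off-diagonal blocks of $\nabla^2F$ have norm at most $C/n$, and the diagonal blocks have norm at most $C$. The off-diagonal part $O$ satisfies
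$$\|Ov\|_{\mathcal A}\le Cn^{-1/2}\sum_l\|v_l\|_2\le C\|v\|_2.$$
This proves (6), and shows that $\nabla^2F$ is bounded in the operator norm induced by $\|\cdot\|_{\mathcal A}$.

In both designs, $\|\nabla^2F\|\le\sup_{u,v}\mathbb E|u^{\mathsf H}\nabla^2\ell\,v|\le C$. In the dense design this also gives (6). Cauchy's estimate on a ball of larger radius gives the Lipschitz bounds. ∎

### B.2 Proof of Lemma 5

Let $\delta^t=w^t-\bar x^t$ and $J=I-\eta\nabla^2F(\bar x^\infty)$. Suppose inductively that $\|\delta^s\|_{\mathcal A}\le1/T$ for $s\le t$. By Lemma 4,
$$\delta^{s+1}=(J+E_s)\delta^s+\epsilon^s,\qquad\|\epsilon^s\|_{\mathcal A}\le\tau,$$
where $E_s$ has norm at most $\kappa_s=C(\rho^s+1/T)$ in both operator norms. Since $\|J\|\le1$, and by (6) with $\lambda=0$,
$$\|\delta^{s+1}\|_2\le(1+\kappa_s)\|\delta^s\|_2+\tau,$$
$$\|\delta^{s+1}\|_{\mathcal A}\le(1+\kappa_s)\|\delta^s\|_{\mathcal A}+C\|\delta^s\|_2+\tau.$$
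We have $\prod_{s\le2T}(1+\kappa_s)\le C$. The first recursion gives $\|\delta^s\|_2\le CT\tau$. The second then gives $\|\delta^{t+1}\|_{\mathcal A}\le CT^2\tau$. This is at most $1/T$ when $c$ is small, which closes the induction. ∎

### B.3 Proof of Proposition 1

We use the identity
$$\nabla F(\Phi(x))=\big(I-\eta H_F(x,\Phi(x))\big)\nabla F(x).$$
If $\|x-x^\star\|_{\mathcal A}\le\delta$ with $\delta$ small, then Lemma 4 shows that $H_F(x,\Phi(x))$ is within $C\delta$ of $\nabla^2F(x^\star)$ in both operator norms.

In case 1, this proves (4) on a small ball, with a slightly larger $\rho<1$. Moreover, $\nabla F(x)=H_F(x^\star,x)(x-x^\star)$, and this averaged Hessian is invertible. So $x^\star$ is the only stationary point in the ball, and case 1 reduces to case 2.

In case 2, put $\gamma^t=\nabla F(\bar x^t)$. While the iterates remain within $\delta$ of $x^\star$, inequalities (4) and (6) give
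$$\|\gamma^{t+1}\|_2\le\rho\|\gamma^t\|_2,\qquad\|\gamma^{t+1}\|_{\mathcal A}\le(\rho+C\delta)\|\gamma^t\|_{\mathcal A}+C\|\gamma^t\|_2.$$
Choose $\delta\le1/(2B)$ with $\rho+C\delta\le(\rho+\rho_1)/2$. Then
$$\|\gamma^t\|_{\mathcal A}\le C\rho_1^t\|\gamma^0\|_{\mathcal A}\le C\rho_1^t\|\bar x^0-x^\star\|_{\mathcal A}.$$
For a sufficiently small initial radius $c$, the total displacement is below $\delta/2$. The iterates therefore stay in the ball and converge linearly to a stationary point. ∎

## C Proofs for the examples

### C.1 Proof of Corollary 1

Put $u_i=w_i^{\star\top}a$. For a perturbation $Z$ with rows $v_i$,
$$\varphi(W^\star+Z;a)-\varphi(W^\star;a)=3\sum_i(u_i^2-1)v_i^\top a+3\sum_iu_i(v_i^\top a)^2+\sum_i(v_i^\top a)^3.$$
Work in an orthonormal basis containing the vectors $w_i^\star$. Gaussian moments give
$$\mathbb E\big[(u_i^2-1)(u_l^2-1)aa^\top\big]=\mathbf 1\{i=l\}\big(2I+8w_i^\star w_i^{\star\top}\big).$$
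The second moment of the linear term thus lies between $18\|Z\|_{\mathrm F}^2$ and $90\|Z\|_{\mathrm F}^2$. This quadratic form is $\nabla^2F(W^\star)$, so
$$\tfrac15I\preceq\eta\nabla^2F(W^\star)\preceq I.$$

Consider the multilinear forms associated with the quadratic and cubic terms. By the triangle and Cauchy–Schwarz inequalities, their $L^2$ norms are at most a constant times the product of the Frobenius norms of their arguments.

It follows that for $\|W-W^\star\|_{\mathrm F}\le1$, the residual $\varphi-y$ and the first two derivatives of $\varphi$ in unit directions have bounded $L^2$ norms, uniformly in $n$ and $r$. All of them are Gaussian polynomials of degree at most three. Hypercontractivity and Hölder's inequality give the dense form of Condition 1, with $\alpha=3$, $k=6$ and absolute $B$. Now apply Proposition 1 and Theorem 2.

For the remark on optimality, note that the nondegeneracy above shows that the polynomial vector $\nabla_W\varphi(W^\star;a)$ lies in any fixed proper subspace with probability zero. If $m<nr$, the $m$ sample gradients are therefore almost surely linearly independent. By the implicit function theorem, the noiseless equations have a manifold of solutions of dimension $nr-m$ through $W^\star$. ∎

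### C.2 Proof of Proposition 2

Let $z=(\chi,u,\varsigma)$ have independent components. Here $\chi$ is Bernoulli with mean $1/m$, the vector $u$ is uniform on the unit sphere, and $\varsigma$ is a random sign.

Let $\psi(y)=y_1\theta(\|y\|_2^2)$, where $\theta$ is smooth, $\theta(0)=1$, and $\theta$ vanishes on $[1/4,\infty)$. The first two derivatives of $\psi$ are bounded independently of $d$. Define
$$\ell(x;z)=\tfrac12\|x\|_2^2-\chi u^\top x+\chi\varsigma\,\psi(mx-u).$$
Then $F(x)=\frac12\|x\|_2^2$.

For fixed $x$, the derivatives of the last term vanish unless $\|mx-u\|_2\le1/2$. This confines $u$ to a spherical cap $\{\langle u,v\rangle\ge\sqrt3/2\}$ for a unit vector $v$. The cap has probability at most $e^{-3d/8}$ [Bal97, Lemma 2.2]. The first two directional derivatives of this term therefore have $L^p$ norm at most
$$Cm^2e^{-3d/(8p)}\le Cd^\alpha e^{-3d/(8p)}\le C_\alpha p^\alpha.$$
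This verifies the moment bound.

With probability $(1-1/m)^{m-1}\ge1/e$, exactly one sample has $\chi=1$. Let $u$ and $\varsigma$ belong to that sample. The update becomes
$$x^{t+1}=u/m-\varsigma\nabla\psi(mx^t-u).$$
From $x^0=0$ we obtain $x^1=u/m$, then $x^2=u/m-\varsigma e_1$, and then $x^3=x^1$. ∎

### C.3 Fixed-rank matrix completion

This known example shows that Theorem 2(b) accommodates rotational symmetry. Let $M^\star=X^\star X^{\star\top}$ with $X^\star\in\mathbb R^{n\times r}$. Suppose that $r$, $\sqrt n\|X^\star\|_{2,\infty}$ and $1/\sigma_r(X^\star)$ are bounded by constants. The loss
$$\ell=\tfrac14\big(n\,x_{i_1}^\top x_{i_2}-nM^\star_{i_1i_2}\big)^2$$
is a sparse design, with $F(X)=\frac14\|XX^\top-M^\star\|_{\mathrm F}^2$.

The gradient $Z=(XX^\top-M^\star)X$ makes $X^\top Z$ symmetric. Hence
$$\nabla^2F(X)[Z,Z]\ge\big(\sigma_r^2(X)-\|XX^\top-M^\star\|\big)\|Z\|_{\mathrm F}^2.$$
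Together with Lemma 4, this gives (4) near $X^\star$ for a small constant step size.

A nearby stationary point has full column rank and satisfies $M^\star X=XX^\top X$. Since $M^\star$ has rank $r$, this forces $XX^\top=M^\star$. At such a point, every sample gradient vanishes and the Hessian is positive semidefinite. Finally, the diagonal blocks of $\nabla^2F(X^\star)$ dominate $X^{\star\top}X^\star$. So case 2 of Proposition 1 and Theorem 2(b) both apply.
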